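\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,physics}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Trading Queries for Layers and $T$ Gates in Block Encodings of Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized quantum signal processing applies a Laurent polynomial of degree $d$, bounded by one on the unit circle, to a black-box unitary with the optimal $2d$ queries, but splits them into $2d$ separate layers. Interpolation-based circuits use only two layers, at the price of a constant factor in both queries and subnormalization. We determine the trade-off between queries and layers. At subnormalization one and any sufficiently small constant error, $\Theta(d/(D+1))$ layers are necessary and sufficient in the worst case when $2d+D$ queries are allowed, for all $0\le D\le d$ and with unlimited ancillas. For $D$ up to a small multiple of $\sqrt d$, the same law holds up to logarithmic factors for the $T$ gates outside the queries in a unitary Clifford+$T$ circuit. Thus query-optimal circuits need $\Omega(d)$ $T$ gates for an explicit polynomial, while the worst-case minimum of queries plus $T$ gates is $2d+\widetilde\Theta(\sqrt d)$. A larger constant subnormalization removes the obstruction for layers: at subnormalization $6$, every such polynomial is encoded exactly with $2d$ queries in $\mathcal O(\log d)$ layers.
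\end{abstract}

\maketitle

\section{Introduction}

Quantum signal processing (QSP) \cite{LC17,GSLW} turns queries to a unitary $U$ into a block encoding of a polynomial of $U$. For a Laurent polynomial of degree $d$ bounded by one on the unit circle, generalized QSP (GQSP) \cite{MW} uses $d$ queries each to controlled-$U$ and controlled-$U^\dagger$, which is the minimum in general. A polynomial-dependent rotation follows every query. Each rotation must be computed and, on a fault-tolerant machine, synthesized from $T$ gates.

The interpolation method of Alase \cite{Alase}, compiled into explicit circuits by Ko \cite{Ko}, is organized differently. Its queries form two uninterrupted runs, which we call \emph{layers}, and the polynomial enters only between them. The compiled circuit uses $8d-2$ queries and has subnormalization $\sqrt2$. Is such an overhead unavoidable, or can ancillas give a query-optimal circuit with few layers and few $T$ gates? Counting parameters does not decide this, since one gate on $\mathcal O(\log d)$ ancillas can hold every coefficient.

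We answer this question at subnormalization one and sufficiently small constant error. With $D\le d$ queries beyond the minimum, the worst-case number of layers is $\Theta(d/(D+1))$. In particular, no number of ancillas reduces the layers of GQSP by more than a constant factor without extra queries. For unitary Clifford+$T$ circuits, the argument also forces $\Omega(d)$ $T$ gates outside the queries when $D=0$. On the other hand, $\sqrt d$ extra queries reduce this $T$-count to $\widetilde{\mathcal O}(\sqrt d)$ for every bounded polynomial, and the sum of the two overheads is then optimal up to logarithms. Finally, the price of having few layers can instead be paid in subnormalization: a factor of $6$ allows exactly $2d$ queries in $\mathcal O(\log d)$ layers, if arbitrary gates are allowed between them.

\section{Comparison to related work}

\Cref{tab:comparison} summarizes the constructions. Synthesizing the rotations of GQSP separately costs $\mathcal O(d\log(d/\epsilon))$ $T$ gates. Recent $T$-count analyses of singular value transformation \cite{Li,Ma} also start from circuits with a rotation per query. Applying the diagonal synthesis of \cite{LKS,GKW} to the circuit of \cite{Ko} already gives $\widetilde{\mathcal O}(\sqrt d)$ $T$ gates, but keeps its overheads in queries and subnormalization. Alase reduces the query count to $6d$ \cite{Alase}, and a Fourier-grid method of Wang et al.\ \cite{Wang} reaches subnormalization $1+\delta$ with $\mathcal O(d/\sqrt\delta)$ queries per variable. Our circuits combine $\widetilde{\mathcal O}(\sqrt d)$ $T$ gates with subnormalization one and $2d+o(d)$ queries.

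The upper bound uses windowed phase estimation and the decimation step of multirate filtering \cite{Vai}. QSP sequences whose angles depend on a label register appear in \cite{GSLW,Jing}, and Dong and Lin \cite{DL} use QSP on long evolutions to filter ground states. We take the lookup of gate sequences from \cite{GKW}.

The lower bounds are the main contribution. To our knowledge, no earlier bound relates layers or $T$ gates to the number of excess queries. The counting arguments of \cite{LKS,GKW} give only the square root of the description length. We start instead from the orthogonality of the extreme coefficients of a unitary polynomial, which underlies Haah's unique factorization for one ancilla \cite{Haah}, and develop a robust consequence that holds in every dimension. The hard polynomial uses the Rudin--Shapiro signs \cite{Rudin}. The proof of \cref{thm:six} uses the catalyst argument of Belovs, Jeffery and Yolcu \cite{BY,BJY}; see \cite{Laneve} for the relation between QSP and the adversary bound.

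\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Method & GQSP \cite{MW} & Interpolation \cite{Alase,Ko} & \cref{thm:layers,thm:T} & \cref{thm:six}\\
\hline
Queries & $2d$ & $8d-2$ & $2d+D$, $D\le d$ & $2d$\\
\hline
Layers & $2d$ & $2$ & $\mathcal O\big(\frac{d}{D+1}\log\frac1\epsilon\big)$ & $\mathcal O(\log d)$\\
\hline
Subnormalization & $1$ & $\sqrt2$ & $1$ & $6$\\
\hline
Error before gate synthesis & $0$ & $0$ & $\epsilon$ & $0$\\
\hline
$T$ gates outside queries & $\widetilde{\mathcal O}(d)$ & $\widetilde{\mathcal O}(\sqrt d)$ via \cite{GKW} & $\widetilde{\mathcal O}\big(\frac{d}{D+1}\big)$ if $D\le\sqrt d$ & not analyzed\\
\hline
\end{tabular}
\caption{Block encodings of a Laurent polynomial of degree $d$ bounded by one on the unit circle. Queries to controlled-$U$ and controlled-$U^\dagger$ are added together. Tildes hide powers of $\log(d/\epsilon)$.}
\label{tab:comparison}
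\end{table}

\section{Main Result}

A query is one use of controlled-$U$ or controlled-$U^\dagger$ with a single control qubit. All other gates are unitaries independent of $U$, and the number of ancillas is unrestricted. Throughout, $d\ge2$ and $D\ge0$ are integers, $0<\epsilon\le\frac12$, and $\norm{\cdot}_\infty$ is the supremum norm on the unit circle.

\begin{definition}[Block encoding]
A circuit $C(U)$ encodes $f$ with subnormalization $\alpha$ and error $\epsilon$ if, for every unitary $U$ on the system register,
\begin{equation}
\norm{f(U)-\alpha(\mathbb I\otimes\bra{0})C(U)(\mathbb I\otimes\ket{0})}\le\epsilon ,
\end{equation}
where $\ket0$ is the all-zero ancilla state. When $\alpha=1$, we call $C$ an $\epsilon$-encoding of $f$.
\end{definition}

\begin{definition}[Layer]
A layer is a unitary $\sum_{j=-a}^{b}U^j\otimes Q_j$, where $a,b\ge0$ and the $Q_j$ are orthogonal projectors on the ancillas, possibly zero, that sum to the identity. It costs $b$ queries to controlled-$U$ and $a$ queries to controlled-$U^\dagger$. An $r$-layer circuit consists of $r$ layers interleaved with arbitrary unitaries independent of $U$.
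\end{definition}

A controlled power of $U$ is a layer, as is the operator $\mathcal W_U=\sum_jU^j\otimes\ketbra{j}$ of \cite{Alase,Ko}.

All our lower bounds use one polynomial. With the Rudin--Shapiro signs $\rho_j\in\{\pm1\}$ of Appendix~\ref{app:RS} and $\tau=10^{-6}$, set
\begin{equation}\label{eq:hard}
g(z)=\frac1{15\sqrt d}\sum_{1\le j\le d/2}\rho_j(z^j+z^{-j}),\qquad
f_d^\star(z)=\frac{\frac12(z^d+z^{-d})+i\tau g(z)}{\sqrt{1+\tau^2}}.
\end{equation}
On the unit circle $g$ is real and $\abs{g}\le1$ by \cref{lem:flat}, so $\norm{f_d^\star}_\infty\le1$. Below, $\epsilon_0=\tau^2$ and $c_0>0$ is an absolute constant. We have not optimized these constants.

\begin{theorem}[Queries versus layers]\label{thm:layers}
\leavevmode
\begin{enumerate}
\item[(a)] Let $f_d$ be a Laurent polynomial of degree at most $d$ with $\norm{f_d}_\infty\le1$, and let $D\le d$. Then $f_d$ has an $\epsilon$-encoding with at most $2d+D$ queries in $\mathcal O\big(\frac d{D+1}\log\frac1\epsilon\big)$ layers. It uses $\mathcal O(\log(D+2))$ ancillas and $\mathcal O(d)$ other single- and two-qubit gates.
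\item[(b)] Every $\epsilon_0$-encoding of $f_d^\star$ with at most $2d+D$ queries has at least $c_0d/(D+1)$ layers.
\end{enumerate}
\end{theorem}

In a Clifford+$T$ circuit, every gate other than a query is a Clifford gate or a $T$ gate. There are no intermediate measurements, and gates inside the queries are not counted.

\begin{theorem}[Queries versus $T$ gates]\label{thm:T}
\leavevmode
\begin{enumerate}
\item[(a)] For $f_d$ as above and $D\le\sqrt d$, there is a Clifford+$T$ $\epsilon$-encoding of $f_d$ with at most $2d+D$ queries and $\mathcal O\big(\frac d{D+1}\log^2\frac d\epsilon\big)$ $T$ gates.
\item[(b)] Every Clifford+$T$ $\epsilon_0$-encoding of $f_d^\star$ with at most $2d+D$ queries has at least $\frac{c_0d}{D+1}-15(D+1)$ $T$ gates.
\end{enumerate}
Consequently, for $\epsilon\le\epsilon_0$, the minimum of queries plus $T$ gates, in the worst case over $f_d$, lies between $2d+\Omega(\sqrt d)$ and $2d+\mathcal O(\sqrt d\log^2(d/\epsilon))$.
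\end{theorem}

Now let $U_B$ be a self-inverse block encoding of a Hermitian matrix $H$, with subnormalization one and $a_H$ ancillas. Its walk operator is $W_H=(2\ketbra{0^{a_H}}-\mathbb I)U_B$ \cite{LC19}. A \emph{walk query} applies $W_H^{x(1-2x')}$, controlled on two qubits $x,x'$. It consists of one controlled-$U_B$ and controlled reflections, as in \cite{Berry}.

\begin{corollary}[Block-encoded input]\label{cor:walk}
Every complex polynomial $p_d$ of degree at most $d$ with $\abs{p_d}\le1$ on $[-1,1]$ admits a Clifford+$T$ block encoding of $p_d(H)$, with subnormalization one and error $\epsilon$, in which walk queries and $T$ gates total $d+\mathcal O(\sqrt d\log^2(d/\epsilon))$. For $\epsilon\le\epsilon_0$, a total of $d+\Omega(\sqrt d)$ is necessary in the worst case when $a_H=1$.
\end{corollary}

The lower bounds also cover subnormalization $1\le\alpha\le1+\epsilon_0/2$ with error $\epsilon_0/2$, because such a circuit is an $\epsilon_0$-encoding. Some restriction on $\alpha$ is necessary in \cref{thm:layers}(b).

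\begin{theorem}[Constant subnormalization]\label{thm:six}
Every Laurent polynomial $f_d$ of degree at most $d$ with $\norm{f_d}_\infty\le1$ can be encoded with subnormalization $6$ and zero error, using $d$ queries each to controlled-$U$ and controlled-$U^\dagger$ in $\mathcal O(\log d)$ layers.
\end{theorem}

We prove \cref{thm:six} in Appendix~\ref{app:six}. The other results follow from the next two subsections.

\subsection{Local polynomials from coarse phase estimation}\label{sec:upper}

A rough estimate of an eigenvalue $z$, together with $z^L$, determines $z$. We use this to replace $f_d(z)$ locally by a polynomial in $z^L$ of degree about $d/L$, without increasing its norm.

Let $L\ge1$ and $m\ge2$ be powers of two, and define
\begin{equation}
M=8Lm,\qquad \Delta=\frac{\pi}{4L},\qquad \beta=4(m+1)4^{-m},\qquad K=\lfloor d/L\rfloor+8m .
\end{equation}
The grid points $\theta_k=2\pi k/M$ have spacing $\Delta/m$. Distances between angles are taken modulo $2\pi$, and indices modulo $M$.

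Let $\mathcal P$ be the following circuit on an $M$-dimensional register. It prepares amplitudes proportional to the coefficients of $(1+z+\dots+z^{8L-1})^m$, applies $\mathcal W_U$, and applies the inverse quantum Fourier transform. For the eigenvalue $e^{i\theta}$, outcome $k$ has probability
\begin{equation}
\mu_k(\theta)=\frac{s(\theta-\theta_k)^{2m}}{Z},\qquad s(x)=\frac{\sin4Lx}{8L\sin(x/2)},
\end{equation}
where $Z$ is independent of $\theta$. Each $\mu_k$ is a trigonometric polynomial of degree less than $M$.

\begin{lemma}\label{lem:tail}
For every $\theta$, the outcomes with $\theta_k$ at distance greater than $\Delta$ from $\theta$ have total probability at most $\beta$.
\end{lemma}
\begin{proof}
For $\Delta<\abs{x}\le\pi$ we have $\abs{s(x)}\le\Delta/(2\abs{x})$, so $s(x)^{2m}\le4^{-m}(\Delta/x)^2$. The numerators of these outcomes therefore sum to at most
\begin{equation}
2\cdot4^{-m}\sum_{j\ge0}(1+j/m)^{-2}\le2(m+1)4^{-m}.
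\end{equation}
The nearest grid point has $\abs{x}\le\pi/M$, where $s(x)\ge1-(4Lx)^2/6\ge1-\pi^2/(24m^2)$. Hence $Z\ge1-\pi^2/(12m)\ge\frac12$.
\end{proof}

Group the outcomes into $4L$ windows according to their leading bits, $c(k)=\lfloor k/(2m)\rfloor$. Window $c$ has center $k_c=2mc+m$.

\begin{lemma}\label{lem:local}
For each window $c$, there is a Laurent polynomial $h_c$ of degree at most $K$ with $\norm{h_c}_\infty\le1$, such that $\abs{h_c(e^{iL\theta})-f_d(e^{i\theta})}\le2\beta$ whenever $\theta$ is within $2\Delta$ of $\theta_{k_c}$.
\end{lemma}
\begin{proof}
Let $\chi_c=\sum_{k=k_c-4m}^{k_c+4m-1}\mu_k\ge0$. Shifting $\theta$ by $2\pi/L$ shifts the outcomes by $8m$, so $\sum_{j=0}^{L-1}\chi_c(\theta+2\pi j/L)=1$. Define
\begin{equation}\label{eq:local}
h_c(e^{iL\theta})=\sum_{j=0}^{L-1}\chi_c(\theta+2\pi j/L)\,f_d\big(e^{i(\theta+2\pi j/L)}\big).
\end{equation}
The right side has period $2\pi/L$ and degree at most $d+M$ in $e^{i\theta}$. It is thus a Laurent polynomial of degree at most $K$ in $e^{iL\theta}$. Its values are convex combinations of values of $f_d$, so $\norm{h_c}_\infty\le1$. If $\theta$ is within $2\Delta$ of $\theta_{k_c}$, every grid point within $\Delta$ of $\theta$ occurs in $\chi_c$. By \cref{lem:tail}, the term $j=0$ then has weight at least $1-\beta$.
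\end{proof}

Our circuit applies $\mathcal P$, then the GQSP sequence for $h_{c(k)}(U^L)$ on one further qubit, and then $\mathcal P^\dagger$. Only the $2K+1$ single-qubit gates of the sequence depend on $c(k)$, so all windows share the same $2K$ layers (see Appendix~\ref{app:review}). For the eigenvalue $e^{i\theta}$, the encoded amplitude is $\sum_k\mu_k(\theta)h_{c(k)}(e^{iL\theta})$. If $\theta_k$ is within $\Delta$ of $\theta$, the center of its window is within $2\Delta$. The two lemmas give
\begin{equation}\label{eq:error}
\Big|\sum_k\mu_k(\theta)h_{c(k)}(e^{iL\theta})-f_d(e^{i\theta})\Big|\le4\beta .
\end{equation}
By the spectral theorem, the circuit is a $4\beta$-encoding of $f_d$. It has $2K+2$ layers and makes $KL+M-1\le d+2M$ queries of each kind.

\subsection{Rigidity of nearly query-optimal circuits}\label{sec:lower}

The lower bounds use only the inputs $U=z\mathbb I$ with $\abs z=1$. For a scalar or vector Laurent polynomial $h=\sum_j\widehat h(j)z^j$, its \emph{support} is $\{j:\widehat h(j)\ne0\}$, and $h|_S=\sum_{j\in S}\widehat h(j)z^j$. Inner products and the norms $\norm{h}_1,\norm{h}_2$ use the uniform probability measure on the circle.

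Consider an $\epsilon_0$-encoding of $f_d^\star$ with at most $N=2d+D$ queries, of which $A$ are inverse queries. A forward query has the form $\mathbb I-\Pi+z\Pi$ for a projector $\Pi$. An inverse query has this form after multiplication by $z$. Likewise, $z^a$ times a layer is a product of $a+b$ such factors, with the commuting projectors $\sum_{j\ge t-a}Q_j$ for $1\le t\le a+b$. Moving all other gates to the end conjugates the projectors. Thus $z^A$ times the all-zero amplitude is
\begin{equation}\label{eq:normal}
F(z)=w^\dagger E_N(z)\cdots E_1(z)v,\qquad E_t(z)=\mathbb I-\Pi_t+z\Pi_t,\qquad \norm{F-z^Af_d^\star}_\infty\le\tau^2,
\end{equation}
where $v,w$ are unit vectors and we pad with $\Pi_t=0$ if necessary. The coefficients of $f_d^\star$ at $\pm d$ give $|\widehat F(A\pm d)|\ge0.49$. Hence the circuit makes at least $2d$ queries, and $d\le A\le d+D$.

\begin{proposition}\label{prop:blocks}
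Let $C_0=10^{11}$ and $c_0=10^{-21}$, and suppose $\ell:=C_0(D+1)\le d$. Split $\Pi_1,\dots,\Pi_N$ into consecutive blocks of length $\ell$, the last possibly shorter. Then at least $c_0d/(D+1)$ blocks contain two noncommuting projectors.
\end{proposition}

The idea is that the term $z^d+z^{-d}$ forces almost all amplitude to stay near the lowest or the highest available power of $z$. The remainder has norm $\mathcal O(\tau)$. A commuting block can affect the term $i\tau g$ only at second order in $\tau$, except at a few frequencies. Since $g$ is spread evenly over its frequencies, many blocks must fail to commute.

Define the \emph{edge set} $S_t=\{0\le j\le t: j\le D\text{ or }j\ge t-D\}$, and put $\kappa=9\tau^2$.

\begin{lemma}\label{lem:edge}
Let $D<2d$, and let $\phi$ be a vector polynomial of degree at most $N$ with $\norm{\phi(z)}=1$ on the circle and $w^\dagger\phi=F$. Then $\norm{\phi|_{S_N}}_2^2\ge1-\kappa$.
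\end{lemma}
\begin{proof}
The reflection $R=2ww^\dagger-\mathbb I$ satisfies $\phi^\dagger R\phi=2\abs F^2-1$. Let $\gamma$ be the coefficient of $z^{2d}$ in $\abs F^2$. Then
\begin{equation}
2\abs\gamma=\Big|\sum_{j=0}^D\widehat\phi(j)^\dagger R\,\widehat\phi(j+2d)\Big|\le\frac12\norm{\phi|_{S_N}}_2^2 .
\end{equation}
Since $g^2$ has degree at most $d$, the same coefficient of $\abs{f_d^\star}^2$ is $1/(4+4\tau^2)$. By \eqref{eq:normal}, it differs from $\gamma$ by at most $2\tau^2$. Hence $4\abs\gamma\ge1-9\tau^2$.
\end{proof}

\begin{proof}[Proof of \cref{prop:blocks}]
Let the blocks end at $t_1<\dots<t_n=N$, and put $t_0=0$ and $\ell_k=t_k-t_{k-1}$. Then $n\le4d/\ell$. Let $\Theta_k$ be the product of the $E_t$ in block $k$, and write $\Theta_{k:i}=\Theta_k\cdots\Theta_{i+1}$, with $\Theta_{i:i}=\mathbb I$.

\emph{Step 1: amplitude leaving the edges.} Define the columns and rows
\begin{align}
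a_k&=(\Theta_{k:0}v)|_{S_{t_k}},& e_k&=\Theta_ka_{k-1}-a_k,\\
b_k&=(w^\dagger\Theta_{n:k})|_{S_{N-t_k}},& e'_k&=b_k\Theta_k-b_{k-1}.
\end{align}
Multiplication by $\Theta_{k:i}$ sends frequencies in $(D,t_i-D)$ into $(D,t_k-D)$, so a frequency outside the edge set never returns to it. Therefore, for $i\le k$,
\begin{equation}\label{eq:pyth}
a_k=(\Theta_{k:i}a_i)|_{S_{t_k}},\qquad \norm{\Theta_{k:i}a_i-a_k}_2^2=\norm{a_i}_2^2-\norm{a_k}_2^2 .
\end{equation}
Similarly, $\norm{b_k\Theta_{k:i}-b_i}_2^2=\norm{b_k}_2^2-\norm{b_i}_2^2$. Apply \cref{lem:edge} to $\Theta_{n:0}v$, and to the transpose of $w^\dagger\Theta_{n:0}$ with $\bar v$ in place of $w$. Telescoping gives
\begin{equation}\label{eq:budget}
\sum_k\norm{e_k}_2^2\le\kappa,\qquad\sum_k\norm{e'_k}_2^2\le\kappa .
\end{equation}
The definitions also give $\Theta_{n:0}v=a_n+\sum_i\Theta_{n:i}e_i$ and $w^\dagger\Theta_{n:i}=b_i+\sum_{k>i}e'_k\Theta_{k-1:i}$. Combining these,
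\begin{equation}\label{eq:expand}
F=w^\dagger a_n+\sum_kb_ke_k+\sum_{i<k}e'_k\Theta_{k-1:i}e_i .
\end{equation}
We take the inner product of \eqref{eq:expand} with $G=z^Ag$. Since $\frac1{400}\le\norm g_2^2\le1$,
\begin{equation}\label{eq:signal}
\abs{\langle G,F\rangle}\ge\frac\tau{600}-\tau^2 .
\end{equation}
The support of $G$ lies in $[d/2,N-d/2]$ and misses $S_N$, so $\langle G,w^\dagger a_n\rangle=0$. For the other terms we use $\norm G_\infty\le1$ and the following consequence of \cref{lem:flat}. If the support of $h$ is covered by $q$ intervals of at most $s$ integers each, then
\begin{equation}\label{eq:test}
\abs{\langle G,h\rangle}\le q\sqrt{s/d}\,\norm h_1 .
\end{equation}

\emph{Step 2: the double sum.} Each pair $i<k$ determines a unique dyadic interval $J$ of block indices with $i$ in its left half and $k$ in its right half. Its length $2^j$ is less than $2n$. Write the halves, truncated at $n$, as $\{x+1,\dots,y\}$ and $\{y+1,\dots,u\}$. The pairs belonging to $J$ sum by telescoping to $Y_JX_J$, where
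\begin{equation}
X_J=\Theta_{y:x}a_x-a_y,\qquad Y_J=b_u\Theta_{u:y}-b_y .
\end{equation}
By \eqref{eq:pyth}, $X_J$ is a restriction of $\Theta_{y:x}a_x$, and likewise $Y_J$ is a restriction of $b_u\Theta_{u:y}$. So the support of $Y_JX_J$ lies in $S_{t_x}+[0,2^j\ell]+S_{N-t_u}$, which is covered by four intervals of at most $2^{j+1}\ell$ integers. Dyadic intervals of equal length are disjoint. Hence \eqref{eq:pyth}, \eqref{eq:budget} and Cauchy--Schwarz give $\sum_{\abs J=2^j}\norm{Y_JX_J}_1\le\kappa$. Since $2^{j+1}\ell/d\le16$, \eqref{eq:test} bounds the contribution of the double sum by
\begin{equation}\label{eq:double}
\sum_{j:\,2^j<2n}4\kappa\sqrt{2^{j+1}\ell/d}\le\frac{16\kappa}{1-2^{-1/2}}\le55\kappa .
\end{equation}

\emph{Step 3: noncommuting blocks.} For every $k$, the support of $b_ke_k$ lies in $S_{N-t_k}+[0,\ell]+S_{t_{k-1}}$, which is covered by four intervals of at most $2\ell$ integers. Also $\norm{b_ke_k}_1\le\norm{e_k}_2$. If $B$ blocks contain a noncommuting pair, \eqref{eq:test} and \eqref{eq:budget} bound their total contribution by
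\begin{equation}\label{eq:noncomm}
6\sqrt{B\ell\kappa/d}.
\end{equation}

\emph{Step 4: commuting blocks.} In a commuting block, $\Theta_k=\sum_{j=0}^{\ell_k}z^jQ_j$ for orthogonal projectors $Q_j$ summing to $\mathbb I$. Put $Q=\sum_{D<j<\ell_k-D}Q_j$. The support of $b_k\Theta_kQ$ lies in $(D,N-t_{k-1}-D)$. Since $b_{k-1}$ is the restriction of $b_k\Theta_k$ to $S_{N-t_{k-1}}$, we get $b_{k-1}Q=0$. Thus $e'_kQ=b_kQ\Theta_k$, and
\begin{equation}
\abs{\langle G,b_kQe_k\rangle}\le\norm{b_kQ}_2\norm{e_k}_2\le\norm{e'_k}_2\norm{e_k}_2 .
\end{equation}
Next, $(\mathbb I-Q)e_k$ is a restriction of $(\mathbb I-Q)\Theta_ka_{k-1}$. The support of $b_k(\mathbb I-Q)e_k$ therefore lies in $S_{N-t_k}+S_{\ell_k}+S_{t_{k-1}}$, which is covered by eight intervals of at most $3D+1$ integers. By \eqref{eq:test}, its inner product with $G$ has modulus at most $14\sqrt{(D+1)/d}\,\norm{e_k}_2$. Summing with \eqref{eq:budget}, all commuting blocks together contribute at most
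\begin{equation}\label{eq:comm}
\kappa+14\sqrt{n(D+1)\kappa/d}\le\kappa+28\sqrt{\kappa/C_0}.
\end{equation}

Finally, compare \eqref{eq:signal} with the sum of \eqref{eq:double}, \eqref{eq:noncomm} and \eqref{eq:comm}, and divide by $\tau$:
\begin{equation}
\frac1{600}\le505\tau+\frac{84}{\sqrt{C_0}}+18\sqrt{B\ell/d}.
\end{equation}
The first two terms on the right are each below $1/1800$. Hence $B\ge d/(32400^2\ell)\ge c_0d/(D+1)$.
\end{proof}

Clifford gates can also make queries fail to commute. The next lemma limits how often they can do so.

\begin{lemma}\label{lem:clifford}
In the setting of \cref{prop:blocks}, suppose the circuit is Clifford+$T$. Among the blocks with no $T$ gate between their queries, at most $15(D+1)$ contain two noncommuting projectors.
\end{lemma}
\begin{proof}
Let $u_t=(E_t\cdots E_1v)|_{[0,D]}$. Since $u_t=(E_tu_{t-1})|_{[0,D]}$, its norm does not increase with $t$, and $\norm{u_t}_2\ge\norm{u_N}_2\ge|\widehat F(A-d)|\ge0.49$. Define
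\begin{equation}
\Phi_t=\sum_{j=0}^D(D+1-j)\norm{\widehat u_t(j)}^2 .
\end{equation}
For $j\le D$, the two terms of $\widehat u_t(j)=(\mathbb I-\Pi_t)\widehat u_{t-1}(j)+\Pi_t\widehat u_{t-1}(j-1)$ are orthogonal. Hence $\Phi_{t-1}-\Phi_t=\norm{\Pi_tu_{t-1}}_2^2$, and
\begin{equation}\label{eq:potential}
\sum_t\norm{\Pi_tu_{t-1}}_2^2\le\Phi_0=D+1 .
\end{equation}

In a block without $T$ gates, one common unitary conjugates all the reflections $\mathbb I-2\Pi_t$ to signed Pauli operators. Any two of them therefore commute or anticommute. If the block is noncommuting, let $k$ be its first index for which $\Pi_k$ fails to commute with an earlier $\Pi_i$ in the block. Two anticommuting reflections have a sum of norm $\sqrt2$, so $\Pi_i+\Pi_k\succeq(1-2^{-1/2})\mathbb I$. By the choice of $k$, $\Pi_i$ commutes with $E_i,\dots,E_{k-1}$, and thus $\norm{\Pi_iu_{k-1}}_2\le\norm{\Pi_iu_{i-1}}_2$. It follows that
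\begin{equation}
\norm{\Pi_iu_{i-1}}_2^2+\norm{\Pi_ku_{k-1}}_2^2\ge(1-2^{-1/2})(0.49)^2>\frac1{15}.
\end{equation}
Each such block uses at least $1/15$ of the sum in \eqref{eq:potential}.
\end{proof}

\subsection{The proof of the main result}

\begin{proof}[Proof of \cref{thm:layers}]
(a) Let $m\ge2$ be the least power of two with $4\beta\le\epsilon/2$, so $m=\mathcal O(\log(1/\epsilon))$. If $D<32m$, GQSP itself meets the bounds. Otherwise, let $L$ be the largest power of two with $32Lm\le D$, and use the circuit of \cref{sec:upper}. It makes at most $2d+4M\le2d+D$ queries. Since $L>D/(64m)$ and $D\le d$, it has $2K+2=\mathcal O(md/D)$ layers. It uses $\log_2M+1$ ancillas. By Appendix~\ref{app:review}, each window-controlled gate costs $\mathcal O(L)$ elementary gates, and $\mathcal P$ costs $\mathcal O(M)$. The total is $\mathcal O(KL+M)=\mathcal O(d)$.

(b) If $C_0(D+1)>d$, the claimed bound is below one and there is nothing to prove. Otherwise, apply \cref{prop:blocks}. Projectors from one layer commute, so each noncommuting block contains a boundary between layers. Different blocks contain different boundaries.
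\end{proof}

\begin{proof}[Proof of \cref{thm:T}]
(a) Write $\lambda=\log(d/\epsilon)$ and take the circuit from \cref{thm:layers}(a). If $D<32m$, synthesizing the GQSP rotations separately costs $\mathcal O(d\lambda)$ $T$ gates, which is within the bound.

Otherwise, approximate each of the $2K+1$ gates of each window to error $\epsilon/(8K+4)$ by a word $\prod_i\mathrm H^{x_i}T^{y_i}$ of common length $\mathcal O(\lambda)$, with bits $x_i,y_i$. Compute the one-hot encoding of $c(k)$ with $\mathcal O(L)$ Toffoli gates. Every bit of every word is then a parity of the one-hot bits, so CNOT gates can compute and uncompute it. Apply the words through controlled-$\mathrm H$ and controlled-$T$ gates, and finally erase the one-hot encoding. This costs $\mathcal O(L+K\lambda)$ $T$ gates and adds error at most $\epsilon/4$. Synthesize $\mathcal P$ to error $\epsilon/8$, up to a global phase, with $\mathcal O(M\lambda)$ $T$ gates, and use the inverse of that circuit for $\mathcal P^\dagger$. The total error is at most $\epsilon$, and the $T$-count is
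\begin{equation}\label{eq:Tcount}
\mathcal O\big((K+M)\lambda\big).
\end{equation}
Here $K=\mathcal O(md/D)$ and $M\le D\le d/D$, which proves (a).

(b) If $C_0(D+1)>d$, the bound is negative. Otherwise, \cref{prop:blocks} and \cref{lem:clifford} show that at least $c_0d/(D+1)-15(D+1)$ blocks contain a $T$ gate.

For the final statement, the upper bound is (a) with $D=\lfloor\sqrt d\rfloor$. Conversely, suppose an $\epsilon_0$-encoding of $f_d^\star$ has exactly $2d+D$ queries and $n_T$ $T$ gates. Then (b) gives $c_0d\le15(D+1+n_T)^2$.
\end{proof}

\begin{proof}[Proof of \cref{cor:walk}]
Set $f_d(z)=p_d(\frac{z+z^{-1}}2)$. The zero-ancilla block of $W_H^{\pm j}$ is the $j$th Chebyshev polynomial of $H$ \cite{LC19}, so that of $f_d(W_H)$ is $p_d(H)$. Use the circuit of \cref{sec:upper} with $U=W_H$, with $m$ as above and $2\sqrt d\le L<4\sqrt d$. Replace each of its $2K$ GQSP layers by $\operatorname{diag}(W_H^{L/2},W_H^{-L/2})$. The omitted factors $W_H^{\pm L/2}$ commute with the circuit and cancel. This uses at most $KL+2M\le d+3M$ walk queries, and \eqref{eq:Tcount} gives the upper bound.

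For the lower bound, note that $f_d^\star(z)=f_d^\star(z^{-1})$, so $f_d^\star$ arises from an admissible $p_d$. Let $U_B=Z\cos\theta+X\sin\theta$ act on the single ancilla. Then $H=\cos\theta\,\mathbb I$ and $W_H=e^{i\theta Y}$. After a Clifford change of basis, a walk query multiplies $\ket{x,x',y}$ by $z^{x(1-2y')}$, where $z=e^{i\theta}$ and $y'=x'\oplus y$. Since $x(1-2y')=(x\oplus y')-y'$, it is implemented by CNOT gates and two queries to $U=z\mathbb I$. A circuit with $q$ walk queries and $n_T$ $T$ gates therefore satisfies $2q+n_T\ge2d+\Omega(\sqrt d)$ by the proof of \cref{thm:T}.
\end{proof}

\section{Discussion}

\Cref{alg:main} collects the construction behind \cref{thm:layers}(a) and \cref{thm:T}(a).

\begin{algorithm}[h]
\KwData{A Laurent polynomial $f_d$ with $\norm{f_d}_\infty\le1$, an error $\epsilon$, and a query excess $D\le d$.}
\KwResult{An $\epsilon$-encoding of $f_d$ with at most $2d+D$ queries.}
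1. \textbf{Parameters:} Choose $m$ and $L$ as in the proof of \cref{thm:layers}. If $D<32m$, return the GQSP circuit.

2. \textbf{Local polynomials:} Form the $4L$ polynomials $h_c$ in \eqref{eq:local} and find their GQSP gates.

3. \textbf{Assembly:} Apply $\mathcal P$, the window-controlled GQSP sequence on $U^L$, and $\mathcal P^\dagger$.
\caption{QSP with few layers}
\label{alg:main}
\end{algorithm}

Unlike the circuit of \cite{Ko}, this circuit is approximate and still requires phase finding. However, the phase-finding problems are independent and have degree $2K$. For $D$ proportional to $d$, that degree is $\mathcal O(\log(1/\epsilon))$, regardless of $d$. Conversely, \cref{thm:layers}(b) shows that some overhead of the kind seen in \cite{Alase,Ko} is unavoidable. Any exact scheme with a bounded number of layers must, in the worst case and for large $d$, lose a constant factor in queries or in subnormalization.

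Several questions remain open. Our lower bounds are asymptotic, and their constants are too small to constrain circuits of practical size. We have not determined the optimal dependence on $\epsilon$, the optimal $T$-count for $D\gg\sqrt d$, or the effect of intermediate measurements on the $T$-count. \Cref{thm:six} bounds queries and layers but not the cost of the gates between layers. Finally, at exactly $2d$ queries the number of layers falls from $\Theta(d)$ to $\mathcal O(\log d)$ as the subnormalization grows from $1$ to $6$. We do not know where this happens, or whether the value $\sqrt2$ of \cite{Alase,Ko} already allows $\mathcal O(\log d)$ layers.

\appendix

\section{Review of GQSP and gate synthesis}\label{app:review}

We use the following known results.

\emph{GQSP} \cite[Corollary 5 and Theorem 6]{MW}. Let $h$ be a Laurent polynomial of degree at most $K$ with $\norm h_\infty\le1$. There are $2K+1$ single-qubit gates which, interleaved with $K$ copies of $\operatorname{diag}(y,1)$ and $K$ copies of $\operatorname{diag}(1,y^{-1})$, give a matrix with top-left entry $h(y)$. The gates can be taken in $\mathrm{SU}(2)$, because an $R_z$ rotation on the initial state $\ket0$ absorbs their global phases.

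\emph{Uniformly controlled rotations} \cite{Mot04,Mot05}. An $\mathrm{SU}(2)$ gate selected by an $n$-qubit register can be implemented with $\mathcal O(2^n)$ rotations and CNOT gates, without ancillas. The same bound holds for preparing an $n$-qubit state.

\emph{Clifford+$T$ synthesis} \cite{RS}, \cite[Section 2]{GKW}. Every element of $\mathrm{SU}(2)$ is within $\delta$, in operator norm, of a word of length $\mathcal O(\log(1/\delta))$ in the Hadamard gate $\mathrm H$ and $T$. Controlled-$\mathrm H$, controlled-$T$ and Toffoli gates have exact Clifford+$T$ circuits of constant size, given clean ancillas.

\section{Review of Rudin--Shapiro polynomials}\label{app:RS}

Set $P_0=Q_0=1$, $P_{k+1}=P_k+z^{2^k}Q_k$ and $Q_{k+1}=P_k-z^{2^k}Q_k$. The sign $\rho_j$ is the coefficient of $z^j$ in $P_k$ for any $k$ with $2^k>j$. The following bound is a form of the classical partial-sum estimate \cite{Rudin}.

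\begin{lemma}\label{lem:flat}
For every interval $I$ of integers, the polynomial $g$ in \eqref{eq:hard} satisfies $\norm{g|_I}_\infty\le\sqrt{\min(\abs I,d)/d}$. Consequently, \eqref{eq:test} holds.
\end{lemma}
\begin{proof}
By induction, $\abs{P_k}^2+\abs{Q_k}^2=2^{k+1}$ on the circle, and the signs on each interval $[a2^k,(a+1)2^k)$ are the coefficients of $\pm P_k$ or $\pm Q_k$. An interval of $s$ nonnegative integers splits into such intervals, with at most two of each length. The sum of $\rho_jz^j$ over it thus has modulus at most $2\sqrt2\sum_{2^k\le s}2^{k/2}\le10\sqrt s$. If $g|_I$ has $s_+$ positive and $s_-$ negative frequencies, then
\begin{equation}
\norm{g|_I}_\infty\le\frac{10(\sqrt{s_+}+\sqrt{s_-})}{15\sqrt d}\le\sqrt{\frac{s_++s_-}d},
\end{equation}
and $s_++s_-\le\min(\abs I,d)$. For \eqref{eq:test}, write the union $S$ of the covering intervals as a disjoint union of at most $q$ intervals, of total size at most $qs$. Cauchy--Schwarz gives $\norm{G|_S}_\infty\le q\sqrt{s/d}$, and $\langle G,h\rangle=\langle G|_S,h\rangle$.
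\end{proof}

\section{The proof of Theorem 3}\label{app:six}

We split $p=z^df_d$ into a middle part and two edge parts. The middle part has smaller degree, which leaves spare queries for \cref{thm:layers}(a). The edge parts are built from the Fej\'er means
\begin{equation}
\sigma_Mp=\sum_{0\le j<M}(1-j/M)\,\widehat p(j)z^j ,
\end{equation}
which satisfy $\norm{\sigma_Mp}_\infty\le\norm p_\infty$. The difficulty is to implement them in few layers with only nonnegative powers of $z$. In this appendix the operators between layers may be contractions, since each can be dilated to a unitary with a fresh ancilla qubit.

\begin{lemma}\label{lem:dyadic}
Let $M$ be a power of two and $X$ a lower triangular $M\times M$ contraction. There are positive semidefinite quadratic forms $\Lambda_I$ on $\mathbb C^M$, indexed by the dyadic intervals $I\subseteq\{1,\dots,M\}$, such that for all $\xi\in\mathbb C^M$ and $1\le x\le M$,
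\begin{align}
\abs{\xi_x}^2+\sum_{\max I=x-1}\Lambda_I(\xi)&=\tfrac12\abs{(X\xi)_x}^2+\sum_{\min I=x}\Lambda_I(\xi),\label{eq:balance}\\
\sum_I\Lambda_I(\xi)&\le(10\log_2M+1)\norm\xi^2.\label{eq:weight}
\end{align}
\end{lemma}
\begin{proof}
Let $P_t$ project onto the first $t$ coordinates, so that $P_tX=P_tXP_t$. For $I=\{s,\dots,u\}$, define
\begin{equation}
\Gamma_I(\xi)=\min\Big\{\norm\zeta^2-\tfrac12\norm{P_uX\zeta}^2:\ P_s\zeta=P_s\xi\Big\}.
\end{equation}
This is a Schur complement of a positive definite form, hence a positive semidefinite quadratic form. Enlarging $I$ relaxes the constraint and lowers the objective, so $\Gamma_I\le\Gamma_{I'}$ whenever $I'\subseteq I$. Also $\Gamma_{\{t\}}(\xi)=\norm{P_t\xi}^2-\frac12\norm{P_tX\xi}^2$.

Put $\Lambda_I=\Gamma_I$ for $I=\{1,\dots,M\}$, and $\Lambda_{I'}=\Gamma_{I'}-\Gamma_I$ when $I'$ is a half of a dyadic interval $I$. Then $\sum_{I\ni t}\Lambda_I=\Gamma_{\{t\}}$. Subtracting this identity at $t=x-1$ from that at $t=x$, with $\Gamma_{\{0\}}=0$, gives \eqref{eq:balance}.

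For $I=\{s,\dots,u\}$ put $Q_I=P_u-P_s$. Write a feasible vector as $\zeta=P_s\xi+y$ with $P_sy=0$. Its objective equals
\begin{equation}
\Gamma_{\{s\}}(\xi)+\norm y^2-\tfrac12\norm{Q_IX(P_s\xi+y)}^2\ge\Gamma_{\{s\}}(\xi)-\norm{Q_IXP_s\xi}^2 .
\end{equation}
Moreover, $Q_IXP_s\xi=Q_IX\xi-Q_IXQ_I\xi$. For a half $I'$ of $I$, we have $\Gamma_{I'}(\xi)\le\Gamma_{\{\min I'\}}(\xi)\le\Gamma_{\{s\}}(\xi)+\norm{Q_I\xi}^2$. Therefore
\begin{equation}
\Lambda_{I'}(\xi)\le3\norm{Q_I\xi}^2+2\norm{Q_IX\xi}^2 .
\end{equation}
The projectors $Q_I$ of one dyadic level are mutually orthogonal, and each $I$ has two halves. Each level thus contributes at most $10\norm\xi^2$. The full interval contributes at most $\norm\xi^2$, which proves \eqref{eq:weight}.
\end{proof}

\begin{lemma}\label{lem:fejer}
Let $p$ be a polynomial with $\norm p_\infty\le1$, let $M$ be a power of two, and let $R\ge1$ be an integer. Some circuit with $R$ layers, each with exponents in $[0,M]$, has amplitude within $\sqrt{(10\log_2M+1)/R}$ of $\sigma_Mp(z)/\sqrt2$ for all $\abs z=1$.
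\end{lemma}
\begin{proof}
The matrix $X_{xy}=\widehat p(x-y)$ is lower triangular. It is a contraction because it is a compression of multiplication by $p$. Take the forms of \cref{lem:dyadic}, and write $\Lambda_I(\xi)=\norm{B_I\xi}^2$ with $M\times M$ matrices $B_I$. By \eqref{eq:balance}, for each $x$ there is a contraction $V_x$ such that, for all $\xi$,
\begin{equation}
V_x\big(\xi_x,(B_I\xi)_{\max I=x-1}\big)=\big((X\xi)_x/\sqrt2,\ (B_I\xi)_{\min I=x}\big).
\end{equation}
The $V_x$ have mutually orthogonal domains and mutually orthogonal codomains in $\mathbb C^M\oplus\mathcal K$, where $\mathcal K=\bigoplus_I\mathbb C^M$. Together they define a contraction $V$, which we set to zero on the summands with $\max I=M$. A \emph{round} applies $V$ and then the layer that multiplies summand $I$ of $\mathcal K$ by $z^{\abs I}$ and fixes $\mathbb C^M$.

Let $\eta\in\mathbb C^M$ be the uniform unit vector, and put
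\begin{equation}
Z=\operatorname{diag}(z,\dots,z^M),\qquad \xi=Z^{-1}\eta,\qquad c=(z^{\max I+1}B_I\xi)_I\in\mathcal K .
\end{equation}
In the vector $(\eta,c)$, every input of $V_x$ carries the factor $z^x$, and hence so does every output. Since $\min I+\abs I=\max I+1$, one round maps
\begin{equation}
(\eta,c)\longmapsto(ZXZ^{-1}\eta/\sqrt2,\ c).
\end{equation}

Now work in $(\mathbb C^M)^{\oplus R}\oplus\mathcal K$, and let the $i$th round act on the $i$th copy of $\mathbb C^M$ together with $\mathcal K$. Put $v=(\eta,\dots,\eta,0)/\sqrt R$. Starting from $v+(0,\dots,0,c)/\sqrt R$, the $R$ rounds give a vector whose inner product with $v$ is
\begin{equation}
\frac{\eta^\dagger ZXZ^{-1}\eta}{\sqrt2}=\frac1{\sqrt2M}\sum_{x\ge y}\widehat p(x-y)z^{x-y}=\frac{\sigma_Mp(z)}{\sqrt2}.
\end{equation}
Starting instead from $v$, which does not depend on $z$, changes this by at most $\norm c/\sqrt R$. The bound follows from \eqref{eq:weight}.
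\end{proof}

\begin{proof}[Proof of \cref{thm:six}]
For a set of integers $\mathcal T=\{0=t_0<\dots<t_r=2d\}$, let $\mathcal C(\mathcal T)$ be the set of amplitudes of finite-dimensional $r$-layer circuits whose $i$th layer has exponents in $[0,t_i-t_{i-1}]$. This set of polynomials has three properties.
\begin{enumerate}
\item[(i)] It is convex, by taking direct sums of circuits, and closed under multiplication by scalars of modulus at most one.
\item[(ii)] It can only grow when $\mathcal T$ is refined, because a layer can be split into two shorter layers.
\item[(iii)] It is closed under $p\mapsto p^\sharp:=z^{2d}p(1/z)$, by reversing the exponents in each layer.
\end{enumerate}

Let $R=\lceil10^6(10\log_2d+1)\rceil$. If $d<128R$, then $d$ is bounded by a constant and GQSP suffices. Otherwise, let $M\ge128$ be the largest power of two with $RM\le d$. For any polynomial $p$ of degree at most $2d$ with $\norm p_\infty\le1$, define
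\begin{equation}\label{eq:split}
\mathcal Vp=\frac{128\,\sigma_Mp-\sigma_{M/128}\,p}{127},\qquad p_{\rm mid}=p-\mathcal Vp-(\mathcal Vp^\sharp)^\sharp .
\end{equation}
The polynomial $\mathcal Vp$ has degree below $M$ and agrees with $p$ on the frequencies in $[0,M/128]$. Hence $z^{-d}p_{\rm mid}$ has degree at most $d-M/128$, and $\norm{p_{\rm mid}}_\infty\le\nu:=1+2\cdot\frac{129}{127}$.

Apply \cref{thm:layers}(a) to $z^{-d}p_{\rm mid}/\nu$ with $D=M/64$ and $\epsilon=10^{-3}$. Its circuit has $\mathcal O(d/M)=\mathcal O(\log d)$ layers and makes the same number $q\le d$ of queries of each kind. Shift its exponents to be nonnegative, which multiplies the amplitude by $z^q$. Then append a layer with exponent range $[0,2d-2q]$ that applies $z^{d-q}$. The resulting amplitude is within $10^{-3}$ of $p_{\rm mid}/\nu$. By \cref{lem:fejer} and (iii), each of the four Fej\'er terms in \eqref{eq:split}, divided by $\sqrt2$, is also approximated within $10^{-3}$, using $R$ layers of length $M$ followed by one padding layer.

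None of these layer lengths depends on $p$. Let $\mathcal T$ be their common refinement, with the point $d$ added, and write $\mathcal C=\mathcal C(\mathcal T)$. Then $\abs{\mathcal T}=\mathcal O(\log d)$. The five approximated terms occur in $p$ with coefficients whose absolute values sum to
\begin{equation}
\omega=\nu+2\sqrt2\cdot\frac{129}{127}<5.91 .
\end{equation}
By (i) and (ii), every $p$ in the unit ball is therefore within $10^{-3}\omega$ of $\omega\mathcal C$. Repeating this approximation on the residual shows that the unit ball lies in the closure of $5.95\,\mathcal C$, since $\omega/(1-10^{-3}\omega)<5.95$. Thus $p/6$ is an interior point of the closure of $\mathcal C$, within the space of polynomials of degree at most $2d$. A convex set in finite dimensions contains the interior of its closure, so $p/6\in\mathcal C$.

Finally, take $p=z^df_d$. For every layer with $t_i\le d$, shift its exponents from $[0,t_i-t_{i-1}]$ to $[t_{i-1}-t_i,0]$. This divides the amplitude by $z^d$ and leaves $d$ queries of each kind. The amplitude is now exactly $f_d(z)/6$, and the spectral theorem gives the same identity for $U$.
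\end{proof}

\end{document}
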